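# Convex semialgebraic sets with no negative-curvature lift, and the cost of approximating them

Claude

*Autonomous unpublished manuscript*

## Abstract

Cones with negative-curvature normal barriers include the hyperbolicity cones and, by an example of Kriebel, further algebraic cones. We show that they cannot represent every convex semialgebraic set, even with auxiliary variables. For $n\ge 37$, let $B$ be the convex hull of the tensors $x^{\otimes4}$ with $x$ a unit vector in $\mathbb R^n$, or the set of separable states on $\mathbb C^n\otimes\mathbb C^n$. If an affine image of an affine section of a regular cone $K$ is within Hausdorff distance $\varepsilon$ of $B$, then every negative-curvature normal barrier on $K$ has parameter at least $c\,\varepsilon^{-10^{-5}}$, with $c>0$ absolute. The cone may have any dimension and need not be semialgebraic. Thus no exact representation exists, and for fixed $n$ the least parameter lies between two powers of $1/\varepsilon$. For larger $n$ and an unspecified positive exponent, a bound of the same form holds for products that also contain duals of such cones and arbitrary cones of bounded dimension. That version also applies to nonnegative quartic forms.

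## 1 The problem and the obstruction

Tunçel [1] asked whether an algebraic convex cone other than a hyperbolicity cone can carry a normal barrier with negative curvature. Kriebel [2] found one. The question behind this is how much of convex polynomial optimization such barriers can reach, since they support long-step and primal–dual interior-point analyses [3, 4, 5]. Nesterov and Tunçel [4] ask whether every regular cone has one. An algorithm needs less. It suffices that the feasible set be a projection of a section of such a cone, and an accurate approximation of this form would do. We show that these weaker requests cannot be met with a bounded, or even polylogarithmic, barrier parameter.

A cone $K$ in a finite-dimensional real space $E$ is *regular* if it is closed, convex and pointed, with nonempty interior. A *normal barrier* with parameter $\nu$ is a self-concordant barrier satisfying $F(\lambda e)=F(e)-\nu\log\lambda$. It has *negative curvature* if

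$$D^3F(e)[h,u,u]\le0\qquad(e\in\operatorname{int}K,\ h\in K,\ u\in E).\tag{1}$$

An *$\varepsilon$-lift* of a compact convex set $B$ by $K$ is a set $B'=\pi(K\cap L)$, with $L$ an affine subspace and $\pi$ an affine map, such that each point of either $B$ or $B'$ is within distance $\varepsilon$ of a point of the other. Strict feasibility is not required. We consider three compact convex semialgebraic sets, with the Euclidean norm on tensors:

$$\begin{aligned}
M_n&=\operatorname{conv}\{xx^T\otimes xx^T: x\in\mathbb R^n,\ |x|=1\},\\
\mathrm{Sep}_n&=\operatorname{conv}\{xx^*\otimes x'x'^*: x,x'\in\mathbb C^n,\ |x|=|x'|=1\},\\
P_n&=\{\text{quartic forms } g \text{ on }\mathbb R^n:\ 0\le g\le1\text{ on the unit sphere}\}.
\end{aligned}$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge37$, let $B$ be $M_n$ or $\mathrm{Sep}_n$, and let $0<\varepsilon\le1$. If $B$ has an $\varepsilon$-lift by a regular cone carrying a negative-curvature normal barrier with parameter $\nu$, then*

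$$\nu\ge c\,\varepsilon^{-10^{-5}}.$$

*In particular, $B$ has no exact lift by any such cone.*

Solvers also use dual cones, and small cones such as the exponential cone. These do not remove the obstruction.

**Theorem 2.** *For every $d$ there are $n_0$ and $c,\theta>0$ with the following property. Let $K=K_1\times\dots\times K_J$, where each $K_j$ is regular and satisfies one of these conditions:*

- *(a) $K_j$ has a negative-curvature normal barrier with parameter $\nu_j$;*
- *(b) $K_j^*$ has a negative-curvature normal barrier with parameter $\nu_j$;*
- *(c) $\dim K_j\le d$, in which case we put $\nu_j=1$.*

*If $n\ge n_0$, $0<\varepsilon\le1$, and one of $M_n$, $\mathrm{Sep}_n$, $P_n$ has an $\varepsilon$-lift by $K$, then $\sum_j\nu_j\ge c\,\varepsilon^{-\theta}$. In particular, none of these sets has an exact lift by such a product.*

Polynomial growth is the correct order. The convex hull of an $\varepsilon$-net of $B$ is a projection of a simplex, which gives $\nu=O(\varepsilon^{-\dim B})$ for fixed $B$. Without (1), the cone over $B$ has a normal barrier with parameter $\dim B+1$ [6]. The growth is therefore a cost of negative curvature itself.

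The closest earlier results concern semidefinite lifts. Scheiderer [7] disproved the Helton–Nie conjecture using nonnegative forms, and Fawzi [8] excluded exact semidefinite lifts of separable states. Their theorems reach much smaller $n$ than ours, but rest on sums of squares and on the semialgebraicity of the lift. They do not transfer to cones satisfying (1), since even a hyperbolicity cone need not have a semidefinite lift [9]. Saunderson [10] excludes exact lifts by products of cones with short chains of faces. The semidefinite size bounds of [11, 12, 13] are asymptotic in the dimension, whereas our set is fixed and only the accuracy varies.

For a hyperbolic polynomial $p$, the barrier $-\log p$ satisfies (1) and has parameter $\deg p$ [3]. Theorem 1 thus bounds the degree of every approximate hyperbolic lift, and in particular the matrix order of every approximate semidefinite lift. It rules out, for these sets, an analogue of the $O(\log(1/\varepsilon))$ approximation of the disc by Ben-Tal and Nemirovski [14].

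Section 3 embeds a cone of univariate polynomials in the quartic moments. Section 4 shows that approximating this cone *without* a projection forces the parameter to grow by a fixed factor at each dyadic scale. Section 5 removes the projection by averaging over random affine subspaces.

## 2 Barriers and factorizations

Let $F$ be a normal barrier on $K$ with parameter $\nu$. Put $\|u\|_e^2=D^2F(e)[u,u]$, and write $u\preceq u'$ for $u'-u\in K$. We use the following standard facts [15, Theorems 5.1.5, 5.1.14 and 5.4.3], valid for $e\in\operatorname{int}K$, $h\in K$ and $u\in E$:

$$-DF(e)[e]=\nu\ge1,\qquad \pm u\preceq\|u\|_e\,e,\qquad \|h\|_e\le-DF(e)[h].\tag{2}$$

The last two give

$$\langle s,h\rangle\le-DF(e)[h]\,\langle s,e\rangle\qquad(s\in K^*).\tag{3}$$

Negative curvature enters only through the following consequence:

$$e\preceq\lambda e'\ \Longrightarrow\ -DF(e')[h]\le\lambda\,(-DF(e)[h])\qquad(e,e'\in\operatorname{int}K,\ h\in K,\ \lambda>0).\tag{4}$$

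Indeed, by (1) the function $-DF(\cdot)[h]$ is convex. It is homogeneous of degree $-1$, so it tends to zero along every ray with direction in $\operatorname{int}K$. It is therefore nonincreasing along such rays, and by continuity along all rays with direction in $K$. Homogeneity now gives (4).

The next lemma is a continuous, approximate form of the factorization theorem of Gouveia, Parrilo and Thomas [16].

**Lemma 3.** *Suppose that $B$ has an $\varepsilon$-lift by $K$, with $\varepsilon>0$. Let $\mathcal A,\mathcal X$ be compact metric spaces and $b:\mathcal X\to B$ a continuous map. Let $(\ell_a)_{a\in\mathcal A}$ be a continuous family of affine functions, nonnegative on $B$, with Lipschitz constants at most $\Lambda>0$. Then there are continuous maps $s:\mathcal A\to(K\times\mathbb R_+)^*$ and $h:\mathcal X\to K\times\mathbb R_+$ with*

$$|\langle s(a),h(x)\rangle-\ell_a(b(x))|\le4\Lambda\varepsilon .$$

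*Proof.* Choose finite open covers of $\mathcal A$ and $\mathcal X$ such that $\ell_a(b(x))$ oscillates by at most $\Lambda\varepsilon$ on each product of members. Choose points $a_i,x_j$ in the members, and $y_j\in K\cap L$ with $|\pi y_j-b(x_j)|\le\varepsilon$. Take $s_0\in\operatorname{int}K^*$ with $s_0(y_j)\le1$ for all $j$. The set $Q=\{y\in K:s_0(y)\le1\}$ is compact.

Write $L=\{y:\chi(y)=0\}$ with $\chi$ affine. The function $\varphi_i=\ell_{a_i}\circ\pi+2\Lambda\varepsilon$ is positive on $Q\cap L$. Hence the compact convex set $(\chi,\varphi_i)(Q)$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $\zeta$ and $\tau\ge0$ with $\zeta\cdot\chi+\tau\varphi_i>0$ on $Q$. Since $Q\cap L\ne\emptyset$, we have $\tau>0$. So some affine function is nonnegative on $Q$ and equals $\varphi_i$ on $L$.

The points $(y,1-s_0(y))$, $y\in Q$, form a base of $K\times\mathbb R_+$, so this function is given by some $s_i\in(K\times\mathbb R_+)^*$. With $h_j=(y_j,1-s_0(y_j))$, the number $\langle s_i,h_j\rangle=\varphi_i(y_j)$ is within $3\Lambda\varepsilon$ of $\ell_{a_i}(b(x_j))$. Combine the $s_i$, and likewise the $h_j$, by partitions of unity subordinate to the covers. ∎

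## 3 The circulant quartic certificate

Fix an even integer $d\ge4$, and put

$$k=3d+1,\qquad N=2k+11,\qquad \gamma=\min\{10^{-4},1/(4d)\}.$$

Theorem 1 uses $d=4$, so that $N=37$ and $\gamma=10^{-4}$. From now on $c$ denotes positive constants depending only on $d$, which may change from line to line.

Let $\Delta_{ij}$ be the cyclic distance on $\mathbb Z_k$. Call an ordered pair $(i,j)$ *near* if $\Delta_{ij}\le d$, and *far* otherwise. For $\xi\in[1,2]$, define $\omega\in[0,\pi]$ by $2\cos\omega=-\xi$. For $y,y'\in\mathbb C^k$ put

$$G_\xi(y,y')=\sum_{\text{near}}\cos(\Delta_{ij}\omega)\operatorname{Re}\big(y_iy_i'\,\overline{y_jy_j'}\big)+\sum_{\text{far}}|y_i|^2|y_j'|^2 .$$

This is a Hermitian biquadratic form, that is, a real linear function of $yy^*\otimes y'y'^*$. Its coefficients are polynomials in $\xi$. For real $y$ set

$$f_\xi(y)=G_\xi(y,y)=\sum_{\text{near}}\cos(\Delta_{ij}\omega)\,y_i^2y_j^2+\sum_{\text{far}}y_i^2y_j^2\ \le\ |y|^4 .$$

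**Lemma 4.** *The form $G_\xi$ is nonnegative.*

*Proof.* Put $\zeta_i=y_iy_i'$. Pairing $(i,j)$ with $(j,i)$ shows that the far sum is at least $\sum_{\text{far}}|\zeta_i||\zeta_j|$. Fix the arguments of the $\zeta_i$. The resulting lower bound for $G_\xi$ is a quadratic form in the moduli $|\zeta_i|$, whose diagonal entries and far entries all equal $1$.

Take a minimizer of this form on the standard simplex, with support $S$ as small as possible. The form is affine along any line that transfers mass between the members of a far pair. Hence $S$ contains no far pair.

After a rotation, $0\in S$, and so $S\subseteq\{-d,\dots,d\}$. For $i,j\in S$ we have $k-|i-j|>d$, which forces $\Delta_{ij}=|i-j|$. On such a support the form equals

$$\Big|\sum_j\zeta_j\cos j\omega\Big|^2+\Big|\sum_j\zeta_j\sin j\omega\Big|^2\ge0.\qquad∎$$

For a nonzero polynomial $q(z)=\sum_{j=0}^dq_jz^j$ with nonnegative coefficients, define $p_q\in\mathbb R[v]_{\le d}$ by

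$$p_q(z+z^{-1})=q(z)q(z^{-1}).$$

Then $p_q(2)=q(1)^2>0$. Let $\mathcal P$ be the convex cone generated by all the $p_q$. The choice $q=\prod_j(1+\xi_jz+z^2)$ shows that

$$\prod_{j=1}^m(v+\xi_j)^2\in\mathcal P\qquad(0\le m\le d/2,\ \xi_j\ge0).\tag{5}$$

Extend $(q_j)$ by zeros to $\mathbb Z_k$. Consider the random unit vector with coordinates

$$y_j=\pm\sqrt{q_{j+\tau}/q(1)},$$

where the shift $\tau\in\mathbb Z_k$ and all signs are uniform and independent. Let $\mu_q$ be its law multiplied by $q(1)^2$. In particular, $\mu_1$ is the uniform probability measure on the signed coordinate vectors.

**Lemma 5.** *There are linear functionals $\mathcal L_p$ on the polynomials of degree at most four on $\mathbb R^k$, depending linearly on $p\in\mathbb R[v]_{\le d}$, such that $\mathcal L_{p_q}$ is integration against $\mu_q$. Moreover,*

$$\int d\mu_q=p_q(2),\qquad\int f_\xi\,d\mu_q=p_q(-\xi).\tag{6}$$

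*Proof.* Let $a_m(p)$ be the coefficient of $z^m$ in $p(z+z^{-1})$. Then $a_m(p_q)=\sum_jq_jq_{j+m}$, and this vanishes for $|m|>d$. Monomials with an odd exponent have integral zero. The remaining moments of degree at most four are

$$\int1\,d\mu_q=p_q(2),\qquad\int y_i^2\,d\mu_q=\frac{p_q(2)}k,\qquad\int y_i^2y_j^2\,d\mu_q=\frac{a_{\Delta_{ij}}(p_q)}k .$$

The last formula uses that $-d,\dots,d$ are distinct modulo $k$. All these expressions are linear in $p_q$, and they define $\mathcal L_p$. Finally,

$$\int f_\xi\,d\mu_q=\sum_{|m|\le d}a_m(p_q)\cos m\omega=p_q(2\cos\omega).\qquad∎$$

## 4 Excluding every accurate section

Call a regular cone with a normal barrier *admissible* if the barrier has negative curvature or the cone has dimension at most $d$. The next lemma says that such a cone, if it contains a linear image of $\mathcal P$, can reproduce only a small part of the evaluations $p\mapsto p(-\xi)$.

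**Lemma 6.** *Let $K$ be admissible with parameter $\nu$. Let $H:\mathbb R[v]_{\le d}\to E$ be linear, with $H(\mathcal P\setminus\{0\})\subseteq\operatorname{int}K$. Suppose that $\delta>0$ and that $s_\xi\in K^*$ depends continuously on $\xi\in[1,2]$, with*

$$\langle s_\xi,Hp\rangle\le p(-\xi)+\delta\,p(2)\qquad(p\in\mathcal P).\tag{7}$$

*Then*

$$\int_1^2\langle s_\xi,H1\rangle\,d\xi\le c\,\nu\,(\delta^\gamma+\delta).$$

*Proof.* Taking $p=1$ in (7) settles the case $\delta\ge1$, so assume $\delta<1$. Write $w=v+\xi$.

*Case 1: the barrier has negative curvature.* For $\xi\ge1$ and $0<r\le1$, define a linear functional and two numbers:

$$\phi_{\xi,r}[p]=-DF\big(H(w^4+r^4)\big)[Hp],\qquad \alpha(\xi,r)=r^4\phi_{\xi,r}[1],\qquad\beta(\xi,r)=r^2\phi_{\xi,r}[w^2].$$

By (2), $\phi_{\xi,r}$ is nonnegative on $\mathcal P$ and

$$\phi_{\xi,r}[w^4]=\nu-\alpha(\xi,r).\tag{8}$$

By (5), $(w^2-\rho^2)^2\in\mathcal P$ for $0\le\rho\le1$. Consequently $0\le\alpha\le\nu$ and $0\le2\beta\le\nu$. Put

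$$\bar\alpha(r)=\int_1^\infty\alpha(\xi,r)\,2^{1-\xi}\,d\xi,\qquad\bar\beta(r)=\int_1^\infty\beta(\xi,r)\,2^{1-\xi}\,d\xi .$$

We first compare neighbouring values of $\xi$. Both right-hand sides below lie in $\mathcal P$:

$$\begin{aligned}
9(w^4+r^4)-\big((w+r)^4+r^4\big)&=(w-r)^4+6(w^2-r^2)^2+w^4,\\
w^2+(w+r)^2-\tfrac12r^2&=2(w+\tfrac12r)^2 .
\end{aligned}$$

The first identity and (4) give $\phi_{\xi,r}\le9\,\phi_{\xi+r,r}$ on $\mathcal P$. Applying $r^2\phi_{\xi,r}$ to the second identity then gives

$$\tfrac12\alpha(\xi,r)\le\beta(\xi,r)+9\,\beta(\xi+r,r).$$

Integrate, using $2^r\le2$. With $\eta=1/38$ we obtain

$$\eta\,\bar\alpha(r)\le\bar\beta(r).\tag{9}$$

Next we compare neighbouring scales. Let $r\le1/2$. By (4), the functional $\psi=\phi_{\xi,r}-\phi_{\xi,2r}$ is nonnegative on $\mathcal P$. Suppressing $\xi$, the definitions and (8) give

$$\psi[w^4]=\alpha(2r)-\alpha(r),\qquad r^2\psi[w^2]=\beta(r)-\tfrac14\beta(2r),\qquad r^4\psi[1]\le\alpha(r).$$

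The parameter $\nu$ has cancelled from the first expression, and this is where the exact monotonicity in (4) matters. From $\psi[(w^2-\eta r^2)^2]\ge0$ we get

$$2\eta\,\beta(r)-\tfrac12\eta\,\beta(2r)\le\alpha(2r)-\alpha(r)+\eta^2\alpha(r).$$

Integrate, and use (9) in the form $\eta^2\bar\alpha(r)\le\eta\bar\beta(r)$. For $\Psi=\bar\alpha+\eta\bar\beta$ the result is

$$\Psi(r)\le\Psi(2r)-\tfrac12\eta\,\bar\beta(2r).$$

Again by (9), $\Psi\le(\eta^{-1}+\eta)\bar\beta$. Therefore

$$\Psi(r)\le\Big(1-\frac1{2890}\Big)\Psi(2r)\le2^{-1/2500}\,\Psi(2r).$$

Since $\Psi(1)\le3\nu$, it follows that

$$\bar\alpha(r)\le3\nu\,r^{1/2500}\qquad(r=1,\tfrac12,\tfrac14,\dots).\tag{10}$$

Choose such an $r$ with $\delta^{1/4}\le r<2\delta^{1/4}$. For $\xi\in[1,2]$, inequality (7) gives

$$\langle s_\xi,H(w^4+r^4)\rangle\le r^4+257\delta\le258\,r^4 .$$

Apply (3) with $e=H(w^4+r^4)$ and $h=H1$. It yields $\langle s_\xi,H1\rangle\le258\,\alpha(\xi,r)$. By (10), the required integral is at most $516\,\bar\alpha(r)\le c\,\nu\,\delta^{1/10000}$.

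*Case 2: $\dim K\le d$.* There is a nonzero $g\in\mathbb R[v]_{\le d}$ with $Hg=0$. Normalize it so that $\max_{[-2,-1]}|g|=1$. The functional $\lambda_\xi(p)=\langle s_\xi,Hp\rangle$ is nonnegative on $\mathcal P$. By (7),

$$\lambda_\xi(1)\le2,\qquad 0\le\lambda_\xi(w^{2j})\le4^d\delta\quad(1\le j\le d/2).$$

Applying $\lambda_\xi$ to $(w\pm\sqrt\delta)^2$, and to $w^{2j}(w\pm1)^2$ for $1\le j<d/2$, controls the odd powers. Altogether $|\lambda_\xi(w^j)|\le c\sqrt\delta$ for $1\le j\le d$. Expand $g$ in powers of $w$. Since $\lambda_\xi(g)=0$, we obtain

$$\lambda_\xi(1)\,|g(-\xi)|\le c\sqrt\delta .$$

The set of $\xi\in[1,2]$ with $|g(-\xi)|\le\delta^{1/4}$ has measure at most $c\,\delta^{1/(4d)}$. Indeed, if its measure is $\sigma>0$, it contains $d+1$ points at mutual distances at least $\sigma/(2d)$, and Lagrange interpolation gives $1\le c\,\sigma^{-d}\delta^{1/4}$. On this set $\lambda_\xi(1)\le2$, and off it $\lambda_\xi(1)\le c\,\delta^{1/4}$. Integration finishes the proof. ∎

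## 5 Removing the projection

A lift supplies a map into $K$ that is nonlinear and has no controlled regularity. We produce the linear map of Lemma 6 by averaging it.

Let $\mathcal U=\{U\in\mathbb R^{N\times k}:U^TU=I\}$, with its invariant probability measure. Put $\mathcal A=\mathcal U\times[1,2]$, and let $\mathcal X$ be the closed unit ball of $\mathbb R^N$. Define

$$\kappa(a,x)=f_\xi(U^Tx)\in[0,1],\qquad a=(U,\xi)\in\mathcal A,\ x\in\mathcal X .$$

For $0<t\le1/2$, let $\mathbb P_t$ be the following distribution of $(a,x)$. Choose $U$ and $\xi$ uniformly and $y$ according to $\mu_1$, all independently. Then choose $x$ uniformly in the fibre $\{x\in\mathcal X:U^Tx=ty\}$. Write $\mathbb E_t$ for the expectation. Observe that

$$\kappa(a,x)=t^4\qquad\mathbb P_t\text{-almost surely}.\tag{11}$$

**Proposition 7.** *Let $K$ be admissible with parameter $\nu$, and let $0<t\le1/2$. Suppose that $s:\mathcal A\to K^*$ and $h:\mathcal X\to K$ are continuous and satisfy $\langle s(a),h(x)\rangle\le\kappa(a,x)+t^5$ for all $a,x$. Then*

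$$\mathbb E_t\langle s(a),h(x)\rangle\le c\,\nu^2\,t^{4+\gamma}.$$

*Proof.* We begin by choosing a norm. Take $e_0\in\operatorname{int}K$ with $\langle s(a),e_0\rangle\le1$ for all $a$. Let $e\in\operatorname{int}K$ minimize $F$ on the compact set $\operatorname{conv}(h(\mathcal X)\cup\{e_0\})$. Optimality gives $DF(e)[h(x)-e]\ge0$. Together with (2) and the hypothesis, this shows

$$\|h(x)\|_e\le\nu,\qquad\langle s(a),e\rangle\le2 .\tag{12}$$

All norms of $E$-valued functions below refer to the Euclidean norm $\|\cdot\|_e$ or its complexification. No constant will depend on $\dim E$.

Extend $h$ by zero and put $\hat h(\zeta)=\int h(x)\exp(-i\zeta\cdot x)\,dx$. The fibres $\{x\in\mathcal X:U^Tx=y\}$ with $|y|=t$ all have the same volume $V$, which is bounded below in terms of $d$. Define

$$g_U(y)=\frac1V\int_{U^Tx=y}h(x)\,dx,\qquad R(U)=\frac1{(2\pi)^kV}\int_{\mathbb R^k}|\zeta|^5\,\|\hat h(U\zeta)\|_e\,d\zeta .$$

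The function $g_U$ is continuous, has compact support, and takes values in $K$. Its Fourier transform is $V^{-1}\hat h(U\zeta)$. For $|y|=t$, it is the average of $h$ over the fibre.

For fixed $\zeta\in\mathbb R^k$, the vector $U\zeta$ is uniform on the sphere of radius $|\zeta|$. Polar coordinates, Plancherel's theorem and (12) give

$$\mathbb E_U\int_{\mathbb R^k}|\zeta|^{N-k}\|\hat h(U\zeta)\|_e^2\,d\zeta=c\int_{\mathbb R^N}\|\hat h\|_e^2\le c\,\nu^2 .$$

The function $|\zeta|^{10-(N-k)}=|\zeta|^{-k-1}$ is integrable on $\{|\zeta|\ge1\}\subset\mathbb R^k$. Use Cauchy–Schwarz on that region, and the bound $\|\hat h\|_e\le c\nu$ on its complement. This yields

$$\mathbb E_UR(U)\le c\,\nu .\tag{13}$$

Fix $U$ with $R=R(U)<\infty$. Fourier inversion then holds for $g_U$ at every point. Replace the exponential in the inversion formula by its Taylor polynomial of degree four, and take real parts. We obtain an $E$-valued polynomial $T$ of degree at most four with

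$$\|g_U(ty)-T(y)\|_e\le R\,t^5\qquad(|y|=1).\tag{14}$$

Using Lemma 5 coordinatewise, define the linear map

$$Hp=t^{-4}\mathcal L_p(T)+(R+1)\,t\,p(2)\,e .$$

Let $p=p_q$, and put $I_q=t^{-4}\int g_U(ty)\,d\mu_q(y)\in K$. By (6) and (14),

$$\|t^{-4}\mathcal L_p(T)-I_q\|_e\le R\,t\,p(2).$$

The middle inequality in (2) therefore gives

$$I_q+t\,p(2)\,e\ \preceq\ Hp\ \preceq\ I_q+(2R+1)\,t\,p(2)\,e .\tag{15}$$

In particular, $H$ maps $\mathcal P\setminus\{0\}$ into $\operatorname{int}K$.

Put $s_\xi=s(U,\xi)$. For $|y|=1$, averaging the hypothesis over a fibre gives $\langle s_\xi,g_U(ty)\rangle\le t^4f_\xi(y)+t^5$. By (6),

$$\langle s_\xi,I_q\rangle\le p(-\xi)+t\,p(2).$$

Combining this with (12) and (15) proves (7) for the generators of $\mathcal P$, with $\delta=(4R+3)t$. By linearity, (7) holds on all of $\mathcal P$.

For $q=1$, inequality (15) also gives $I_1\preceq H1$. Lemma 6 now shows that

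$$\mathbb E_t\big[\langle s(a),h(x)\rangle\,\big|\,U\big]=t^4\int_1^2\langle s_\xi,I_1\rangle\,d\xi\le c\,\nu\,t^4(\delta^\gamma+\delta).$$

Finally, $\mathbb E_U\delta\le c\nu t$ by (13). Jensen's inequality gives $\mathbb E_U(\delta^\gamma+\delta)\le c\,\nu\,t^\gamma$, which completes the proof. ∎

## 6 Excluding every lift

*Proof of Theorem 1.* Take $d=4$, and regard $\mathbb C^{37}$ as the first $37$ coordinates of $\mathbb C^n$. For $a=(U,\xi)$, let $\ell_a$ be the linear functional whose value at $xx^*\otimes x'x'^*$ is $G_\xi(U^Tx,U^Tx')$, where $U^T$ acts on those coordinates. By Lemma 4, it is nonnegative on $\mathrm{Sep}_n\supseteq M_n$. Its norm is bounded by an absolute constant.

Apply Lemma 3 to the points $xx^T\otimes xx^T$, with $x$ on the unit sphere of $\mathbb R^{37}$. Extend the resulting map $h$ to $\mathcal X$ by homogeneity of degree four. This gives continuous maps $s$ and $h$, for the cone $K\times\mathbb R_+$, with

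$$|\langle s(a),h(x)\rangle-\kappa(a,x)|\le c_0\varepsilon .$$

This cone has a negative-curvature normal barrier with parameter $\nu+1$, obtained by adding $-\log$ of the last coordinate.

Put $t=(c_0\varepsilon)^{1/5}$. If $t>1/2$, the theorem follows from $\nu\ge1$. Otherwise (11) and Proposition 7 give

$$\tfrac12t^4\le t^4-t^5\le c\,(\nu+1)^2\,t^{4+\gamma}.$$

Hence $\nu\ge c\,t^{-\gamma/2}\ge c\,\varepsilon^{-10^{-5}}$. An exact lift is an $\varepsilon$-lift for every $\varepsilon>0$, so none exists. ∎

To handle dual cones, we multiply $\kappa$ by its transpose. On two copies of $\mathcal A\times\mathcal X$ define the symmetric kernel

$$\Gamma\big((a,x'),(a',x)\big)=\kappa(a,x)\,\kappa(a',x').$$

It is a nonnegative polynomial. The next lemma reduces its degree to four.

**Lemma 8.** *There are integers $n_0,m$ and a continuous map $z$ from $\mathcal A\times\mathcal X$ to the unit sphere of $\mathbb R^{n_0}$ with the following property. For each $0<\eta\le1$ there is a continuous family $(G'_\sigma)_{\sigma\in\mathcal A\times\mathcal X}$ of nonnegative Hermitian biquadratic forms on $\mathbb C^{n_0}\times\mathbb C^{n_0}$, with coefficients bounded by $c\,\eta^{-m}$, such that*

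$$G'_\sigma(z(\tau),z(\tau))=\Gamma(\sigma,\tau)+\eta\qquad(\sigma,\tau\in\mathcal A\times\mathcal X).$$

*Proof.* The compact set $W=\mathcal U\times S^1\times S^N$ is defined by quadratic equations and lies on a sphere centred at the origin. It maps affinely onto $\mathcal A\times\mathcal X$, and this map has a continuous right inverse. So it suffices to work on $W$.

Let $l\ge2$ bound the degree of $\Gamma$ in $\tau$, and put

$$z(\tau)=\rho^{-1}(1,\tau,\tau^{\otimes2},\dots,\tau^{\otimes l}),$$

where the constant $\rho$ makes this a unit vector. Write $z=(z_0,\dots,z_l)$ for the blocks of a point of $\mathbb R^{n_0}$. Consider the following homogeneous quadratic equations:

- $z_0z_{j+1}=z_1\otimes z_j$ for $1\le j<l$;
- the homogenized equations of $W$ in $(z_0,z_1)$;
- $|z|^2=\rho^2z_0^2$.

Their real unit solutions are exactly $\pm z(W)$, because the last equation excludes $z_0=0$. Let $Q_i$ be the associated symmetric bilinear forms, extended bilinearly to $\mathbb C^{n_0}$. Define

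$$\Pi(z,z')=|z\wedge z'|^2+|z\wedge\overline{z'}|^2+\sum_i|Q_i(z,z')|^2 .$$

This is a Hermitian biquadratic form. On the product of the complex unit spheres, its zero set $Z$ consists of the pairs $(\lambda z(\tau),\lambda'z(\tau))$ with $\tau\in W$ and $|\lambda|=|\lambda'|=1$.

The function $\Gamma(\sigma,\tau)$ is linear in $z(\tau)$. Multiplying by $(\rho z_0)^3$ writes it as a real quartic form in $z(\tau)$, with coefficients polynomial in $\sigma$. Evaluate the associated symmetric four-linear form at $(z,\bar z,z',\overline{z'})$. This gives a Hermitian biquadratic form $G^0_\sigma$ that is nonnegative on $Z$.

On the product of the spheres we therefore have $G^0_\sigma\ge-c\operatorname{dist}(\cdot,Z)$, uniformly in $\sigma$. The Łojasiewicz inequality [17, Corollary 2.6.7] gives an $m$ with $\operatorname{dist}(\cdot,Z)^{m+1}\le c\,\Pi$ there. Since $b\le\eta+\eta^{-m}b^{m+1}$ for every $b\ge0$, the form

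$$G'_\sigma=G^0_\sigma+\eta\,|z|^2|z'|^2+c'\eta^{-m}\,\Pi$$

is nonnegative for a suitable constant $c'$. It has the required values on $Z$. ∎

*Proof of Theorem 2.* Enlarge $d$ to an even integer at least four. Every regular cone of dimension at most $d$ has a normal barrier with parameter at most $d$ [6]. Thus, for each $j$, either $K_j$ or $K_j^*$ is admissible with parameter at most $d\nu_j$.

Use Lemma 8 with $\eta=\varepsilon^{1/(m+1)}$, in the first $n_0$ coordinates, and apply Lemma 3 as follows.

- For $M_n$ and $\mathrm{Sep}_n$, take the functionals $G'_\sigma$ and the points $z(\tau)^{\otimes4}$.
- For $P_n$, take as points the real quartics $y\mapsto G'_\sigma(y,y)$, scaled by a small constant multiple of $\eta^m$. Take as functionals the evaluations at $z(\tau)$. Then undo the scaling and use the symmetry of $\Gamma$.

In each case we obtain continuous maps $s=(s_j)$ and $h=(h_j)$, defined on $\mathcal A\times\mathcal X$, with

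$$|\langle s(\sigma),h(\tau)\rangle-\Gamma(\sigma,\tau)|\le\eta+c\,\eta^{-m}\varepsilon\le c_1\eta .$$

Here the additional factor $\mathbb R_+$ is counted as $K_0$, with $\nu_0=1$. Put $t=(c_1\eta)^{1/9}$. As before, we may assume $t\le1/2$. The kernels

$$\Gamma_j=\langle s_j(a,x'),h_j(a',x)\rangle$$

are nonnegative, so each is at most $\Gamma+t^9$ everywhere.

Draw $(a,x)$ and $(a',x')$ independently from $\mathbb P_t$. By (11), $\Gamma=t^8$ almost surely.

If $K_j$ is admissible, condition on $(a',x')$. The maps $a\mapsto t^{-4}s_j(a,x')$ and $x\mapsto h_j(a',x)$ then satisfy the hypothesis of Proposition 7.

If instead $K_j^*$ is admissible, condition on $(a,x)$. Apply the proposition to the cone $K_j^*$, with the maps $a'\mapsto t^{-4}h_j(a',x)$ and $x'\mapsto s_j(a,x')$.

Either way, $\mathbb E\,\Gamma_j\le c\,\nu_j^2\,t^{8+\gamma}$. Summing over $j$ gives

$$\tfrac12t^8\le t^8-t^9\le c\Big(\sum_{j=0}^J\nu_j\Big)^2t^{8+\gamma}.$$

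This proves the theorem with $\theta=\gamma/(18(m+1))$. ∎

## Attribution and research status

The proofs use no computer calculation. They use negative curvature only through (4), so both theorems hold for all normal barriers with that monotonicity property.

Several ingredients have earlier sources.

- Passing from a lift to a Taylor polynomial is the central idea of Scheiderer [7] and Fawzi [8], who obtain smoothness from semialgebraicity. Section 5 obtains it from the classical regularity of $k$-plane integrals; see Falconer [18].
- Random restrictions in lower bounds for lifts appear in [11]. The normalization (12) is analogous to the rescaling of semidefinite factorizations in [19].
- The support reduction in Lemma 4 is that of Motzkin and Straus [20]. Related circulant copositive forms are studied in [21].
- Lemma 6 quantifies a failure of facial exposedness, which is a known obstruction to hyperbolicity [22].

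The contributions here are the growth inequality (10), its transfer to arbitrary lifts, and the two theorems that follow.

The exponents and the threshold $37$ are not optimized, and their best values remain open. The theorems bound barrier parameters and make no claim about the running time of any algorithm. Theorem 2 does not cover factors of unbounded dimension for which neither the cone nor its dual has a barrier satisfying (4).
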